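\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\eldim}{\mathsf{effLdim}}
\newcommand{\mis}{\mathsf{M}}
\newcommand{\PP}{\mathcal{P}}

\title{Effective Littlestone Dimension and Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy and Steifer (ALT'25) constructed a class of effective Littlestone dimension 2 on which no computable online learner has a finite mistake bound. We determine exactly which oracles remove this obstacle. For every $d\ge 2$, we give a single class of effective Littlestone dimension $d$ whose optimal mistake bound with oracle $X$ is infinite if $X$ is not of PA degree, equals $d$ if $X$ is PA over the halting problem, and equals $2^d-1$ otherwise. Both boundaries are the best possible: every class of effective Littlestone dimension $d$ can be learned with $2^{O(d)}$ mistakes using any PA oracle, and with $d$ mistakes using any oracle that is PA over the halting problem. We also identify the combinatorial pattern behind the failure of computable learning, and show that no dimension given by computable local witnesses characterizes computable online learning.
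\end{abstract}

\section{Introduction}

A hypothesis class can be learned online with at most $d$ mistakes if and only if its Littlestone dimension is at most $d$~\cite{littlestone}. The learner in this theorem is an arbitrary function. A recent line of work asks what remains of such characterizations when the learner must be a program~\cite{agarwal,sterkenburg,witness,hasrati}. For PAC learning, there is a satisfying answer. A class has a total computable improper learner exactly when some algorithm certifies a bound on its VC dimension, by finding a non-realizable labeling of every set of a fixed size~\cite{sterkenburg,witness}.

Delle Rose, Kozachinskiy and Steifer~\cite{dks} applied this idea to online learning. A class has \emph{effective Littlestone dimension} at most $d$ if some algorithm finds a non-realizable leaf in every Littlestone tree of depth $d+1$. They proved that effective dimension 1 guarantees a computable learner with one mistake. Their main theorem is that some class of effective dimension 2 has no computable learner with a finite mistake bound.

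How far from computable do the learners have to be? That theorem, proved by diagonalizing against all programs, says only that the empty oracle is too weak. It also leaves open the possibility that the effective version of some other dimension would work.

In this paper, we settle both questions. The answer to the first one involves PA oracles. An oracle $X$ is \emph{PA over} $Y$ if it computes a total extension of every partial $Y$-computable Boolean function, and is simply \emph{PA} if this holds for $Y=\varnothing$. Our results are as follows.
\begin{itemize}
\item Every class of effective Littlestone dimension $d$ can be learned with $O(256^d)$ mistakes using any PA oracle, and with $d$ mistakes using any oracle that is PA over the halting problem (Theorem~\ref{thm_upper}).

\item Our main result is that both conditions on the oracle are necessary (Theorem~\ref{thm_main}). For every $d\ge2$, we construct a class of effective Littlestone dimension $d$ and find its optimal mistake bound relative to \emph{every} oracle. It is infinite for non-PA oracles, $d$ for oracles that are PA over the halting problem, and $2^d-1$ for all the others, including the halting problem itself. The main theorem of~\cite{dks} is the case of $d=2$ and the empty oracle.

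\item Randomization does not help: without a PA oracle, no learner beats a fair coin on our class of dimension 2. Against total learners, the hard class can even be a decidable set of finitely supported functions (Section~\ref{sec_variants}).

\item We consider effective versions of arbitrary local combinatorial properties. Under natural closure assumptions, we determine which of them guarantee computable online learning. With no such assumptions, we show that no dimension built from them characterizes it (Section~\ref{sec_other}).
\end{itemize}

From~\cite{dks} we borrow two ideas: placing small classes on disjoint blocks, and keeping a function constant while a computation is running. Hasrati and Ben-David~\cite{hasrati} showed that an enumerable class of finite Littlestone dimension may have no computable \emph{optimal} learner. Exponential mistake bounds are known for learners that access the class only through a consistent oracle~\cite{assos,ks}, and we use the algorithm of Kozachinskiy and Steifer~\cite{ks} from that model. Their lower bounds concern that restricted access, and do not apply to learners that are designed for one class and can query the halting problem. As in their $2^{d+1}-1$ lower bound, however, we control the dimension by counting functions. Two of our lemmas adapt classical arguments of Jockusch~\cite{jockusch} and Kummer~\cite{kummer}. Measuring learning problems by the oracles that solve them is a long-standing theme in inductive inference, see~\cite{fortnow}.

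\section{Preliminaries}

We write $\N=\{0,1,2,\ldots\}$. A \emph{class} is a non-empty set $H$ of functions $\N\to\{0,1\}$. Other countable domains are identified with $\N$ through computable bijections. A \emph{sample} is a finite sequence $S=(x_1,y_1)\ldots(x_T,y_T)$ of elements of $\N\times\{0,1\}$. A function $f$ is \emph{consistent} with $S$ if $f(x_i)=y_i$ for all $i$. We let $H_S$ be the set of functions in $H$ that are consistent with $S$, and call $S$ \emph{$H$-realizable} if $H_S\neq\varnothing$.

A \emph{learner for} $H$ is a partial function $L$ that maps pairs $(S,x)$ to bits and is defined whenever $S$ is $H$-realizable. It is \emph{total} if it is defined on all pairs. It makes a \emph{mistake}, or \emph{errs}, in round $i$ of $S$ if $L((x_1,y_1)\ldots(x_{i-1},y_{i-1}),x_i)=1-y_i$. Its \emph{mistake bound} is the supremum of the number of mistakes over all $H$-realizable samples. For an oracle $X$, we denote by
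\[\mis^X(H)\in\N\cup\{\infty\}\]
the least mistake bound of a partial $X$-computable learner for $H$.

A \emph{Littlestone tree} is a complete binary tree with points of the domain at its inner nodes, in which the two edges leaving each inner node carry the labels 0 and 1. The path to a leaf spells out a sample, and the leaf is called realizable if this sample is. The tree is \emph{shattered} by $H$ if all its leaves are $H$-realizable. The \emph{Littlestone dimension} $\ldim(H)$ is the supremum of the depths of shattered trees. We put $\ldim(\varnothing)=-1$. Clearly, $\ldim(H)\le\log_2|H|$. By Littlestone's theorem~\cite{littlestone}, $\ldim(H)$ is the least mistake bound of an arbitrary learner for $H$. The \emph{effective Littlestone dimension} $\eldim(H)$ is the least $d$ such that some algorithm finds a leaf that is not $H$-realizable in every Littlestone tree of depth $d+1$.

A class is \emph{effectively closed} if there is an enumerable set of \emph{forbidden} samples such that the class consists of the functions that are consistent with none of them. By compactness, the set of all non-realizable samples is then enumerable too.

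\begin{prop}[\cite{dks}]\label{prop_dks}
Let $H$ be a class.
\begin{enumerate}[(a)]
\item If $H$ is effectively closed, then $\eldim(H)=\ldim(H)$.
\item If $\eldim(H)\le d$, then $H$ is contained in an effectively closed class of Littlestone dimension at most $d$.
\item If $\eldim(H)\le1$, then $H$ has a total computable learner with at most one mistake.
\item If a learner $L$ for $H$ has a finite mistake bound, then for every $f\in H$ there is a sample $Z$, consistent with $f$, such that $L(Z,x)=f(x)$ for all $x$.
\end{enumerate}
\end{prop}

Items (a) and (b) appear inside proofs in~\cite{dks}. For (a), one enumerates non-realizable samples until a leaf of the given tree shows up. For (b), one forbids every sample that the witnessing algorithm ever outputs.

Let $K\subseteq\N$ be the halting problem, and let $K_s$ be its finite part enumerated within $s$ steps. By an \emph{extension} of a partial $\{0,1\}$-valued function we always mean a total $\{0,1\}$-valued one. We write $X\gg Y$, and say that $X$ is \emph{PA over} $Y$, if every partial $Y$-computable $\{0,1\}$-valued function has an $X$-computable extension. We call $X$ \emph{PA} if $X\gg\varnothing$. Let $\kappa^Y(\langle e,n\rangle)$ be the bit, if any, that the $e$th machine with oracle $Y$ outputs on $n$, and let $\kappa=\kappa^\varnothing$. Then $X\gg Y$ if and only if $\kappa^Y$ has an $X$-computable extension.

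For example, $K$ is PA but is not PA over $K$, while the halting problem relative to $K$ is PA over $K$. There are also PA oracles strictly weaker than $K$~\cite{js}. The following facts are standard, see~\cite{simpson}.

\begin{prop}\label{prop_pa}
Let $X$ be PA.
\begin{enumerate}[(a)]
\item For every effectively closed class $H$, there is a total $X$-computable map $(S,x)\mapsto f_S(x)$ such that $f_S\in H_S$ for every $H$-realizable $S$.
\item There is an oracle $Y$ with $X\gg Y\gg\varnothing$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Given $S$ and $x$, wait until one of the two samples $S(x,b)$ is enumerated as non-realizable, and output $1-b$. Let $\theta$ be an $X$-computable extension of this partial function. If $S$ is realizable, then so is $S(x,\theta(S,x))$. Starting from $S$, append the points $0,1,2,\ldots$ one by one, with labels chosen by $\theta$, and let $f_S(x)$ be the label given to $x$. If $S$ is realizable, then all these samples are realizable. Hence $f_S$ is consistent with $S$ and with no forbidden sample.

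(b) The pairs $(Y,g)$ such that $Y$ is an extension of $\kappa$ and $g$ is an extension of $\kappa^Y$ form a non-empty effectively closed class. By (a), $X$ computes such a pair.
\end{proof}

A map $S\mapsto f_S$ with $f_S\in H_S$ for all realizable $S$ is called a \emph{consistent oracle} for $H$.

\begin{thm}[\cite{ks}]\label{thm_ks}
For every $d$, there is an algorithm which, given access to any consistent oracle for any class $H$ with $\ldim(H)\le d$, computes a learner for $H$ with mistake bound $O(256^d)$.
\end{thm}

\section{Learning with PA oracles}

\begin{thm}\label{thm_upper}
Let $H$ be a class with $\eldim(H)\le d$.
\begin{enumerate}[(a)]
\item If $X\gg\varnothing$, then $H$ has a total $X$-computable learner with $O(256^d)$ mistakes.
\item If $X\gg K$, then $H$ has a total $X$-computable learner with at most $d$ mistakes.
\end{enumerate}
\end{thm}
\begin{proof}
By Proposition~\ref{prop_dks}(b), we may assume that $H$ is effectively closed and $\ldim(H)\le d$.

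(a) Take $Y$ with $X\gg Y\gg\varnothing$. By Proposition~\ref{prop_pa}(a), $H$ has a $Y$-computable consistent oracle. Theorem~\ref{thm_ks} turns it into a partial $Y$-computable learner for $H$ with $O(256^d)$ mistakes. This learner has an $X$-computable extension, which makes the same predictions on realizable samples.

(b) We search for shattered trees on both sides of a point, as is done for enumerable classes in~\cite{hasrati}. Given $S$, $x$ and $j\ge0$, look for a bit $b$ and a tree of depth $j$ shattered by $H_{S(x,b)}$, and output the first $b$ found. Realizability is decidable with oracle $K$, so this is a partial $K$-computable function. Let $\theta$ be an $X$-computable extension of it. Our learner, having made $m$ mistakes on $S$, predicts $\theta(S,x,d-m)$ if $m\le d$, and predicts 0 otherwise.

We show by induction on the length of a realizable $S$ that $\ldim(H_S)\le d-m$, which implies $m\le d$. A correct prediction preserves this inequality. Suppose that the learner errs on $(x,y)$ and that $\ldim(H_{S(x,y)})\ge d-m$. Then the search above halts. Since the prediction was wrong, it outputs $1-y$. Thus, both $H_{S(x,0)}$ and $H_{S(x,1)}$ shatter trees of depth $d-m$. Joining these trees under the root $x$ gives $\ldim(H_S)>d-m$, a contradiction.
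\end{proof}

\section{Effective Littlestone dimension vs.~learning with an oracle}

We now show that neither assumption on the oracle in Theorem~\ref{thm_upper} can be weakened, and that exponential growth in part (a) is unavoidable.

\begin{thm}\label{thm_main}
For every $d\ge2$, there is an effectively closed class $H_d$ of effective Littlestone dimension $d$ such that, for every oracle $X$,
\[
\mis^X(H_d)=\begin{cases}
\infty & \text{if } X\not\gg\varnothing,\\
2^d-1 & \text{if } X\gg\varnothing \text{ and } X\not\gg K,\\
d & \text{if } X\gg K.
\end{cases}
\]
In the first case, for every $T$, every $X$-computable learner for $H_d$ errs in all rounds of some realizable sample of length $T$. In the other two cases, the bound is attained by a total learner.
\end{thm}

The class will be glued from finite classes. By a \emph{family} we mean a sequence of effectively closed classes $(P_e)$ whose forbidden samples can be enumerated uniformly in $e$. It has \emph{width} $w$ if $|P_e|\le w$ for all $e$. We say that it \emph{fools $X$ for $T$ rounds} if the following holds. Whenever $(L_e)$ is a uniformly $X$-computable sequence in which $L_e$ is a learner for $P_e$, some $L_e$ errs in all rounds of some $P_e$-realizable sample of length $T$.

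We construct two families, one against non-PA oracles and one against oracles that are not PA over $K$. Unlike in~\cite{dks}, the construction cannot run the learner, since it has no access to the learner's oracle. It will therefore not refer to learners at all. Bad samples are supplied afterwards by the following lemma. Its proof adapts the induction showing that bounded diagonally non-computable functions have PA degree~\cite{jockusch}.

\begin{lem}\label{lem_diag}
Let $\psi$ be a partial $X$-computable $\{0,1\}$-valued function with no $X$-computable extension. Let $\beta_1,\ldots,\beta_T$ be partial $X$-computable $\{0,1\}$-valued functions on $\N^T$ such that $\beta_i(\bar a)$ is defined whenever $\psi(a_1),\ldots,\psi(a_{i-1})$ are. Then there is $\bar a\in\N^T$ such that, for every $i$, the value $\psi(a_i)$ is defined and differs from $\beta_i(\bar a)$.
\end{lem}
\begin{proof}
Call $\bar a$ \emph{$j$-bad} if the conclusion holds for all $i\le j$. The set of $j$-bad tuples is enumerable with oracle $X$. We prove by induction on $j\le T$ that for every $\bar c\in\N^{T-j}$ there is $\bar b\in\N^j$ such that $(\bar b,\bar c)$ is $j$-bad. For $j=0$, there is nothing to prove.

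Assume this for some $j<T$, and fix $\bar c\in\N^{T-j-1}$. Given $a\in\N$, search with oracle $X$ for $\bar b_a\in\N^j$ such that $(\bar b_a,a,\bar c)$ is $j$-bad. The search ends by the induction hypothesis. Hence $g(a)=\beta_{j+1}(\bar b_a,a,\bar c)$ is a total $X$-computable function. It cannot extend $\psi$, so for some $a$ the value $\psi(a)$ is defined and differs from $g(a)$. For this $a$, the tuple $(\bar b_a,a,\bar c)$ is $(j+1)$-bad.
\end{proof}

\begin{prop}\label{prop_Q}
There is a family $Q$ of width 2 that fools every non-PA oracle for any number of rounds.
\end{prop}
\begin{proof}
The family is indexed by all non-empty tuples $\bar a=(a_1,\ldots,a_T)$ of natural numbers. Run the computations of $\kappa(a_1),\ldots,\kappa(a_T)$ in this order, starting each one when the previous one halts. Number the steps of the whole process by $0,1,2,\ldots$, with every computation taking at least one step. Let $I_i$ be the set of steps spent on the $i$th computation. It is empty if this computation is never started. The class $Q_{\bar a}$ consists of all $g\colon\N\to\{0,1\}$ such that:
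\begin{itemize}
\item $g$ is constant on every $I_i$;
\item if the $i$th computation is started and halts, then $g$ equals $\kappa(a_i)$ on $I_i$;
\item if all $T$ computations halt, using steps $0,\ldots,t-1$, then $g(t)=1$ and $g(s)=0$ for $s>t$.
\end{itemize}
Violations of these conditions can be enumerated uniformly in $\bar a$. If all the computations halt, then $Q_{\bar a}$ has one function. Otherwise, it has two, corresponding to the two values on the unique infinite $I_i$.

Now let $X$ be non-PA, let $(L_{\bar a})$ be uniformly $X$-computable learners for these classes, and fix $T$. For $\bar a\in\N^T$, write $x_i=\min I_i$ and put
\[\beta_i(\bar a)=L_{\bar a}\big((x_1,\kappa(a_1))\ldots(x_{i-1},\kappa(a_{i-1})),\,x_i\big).\]
If $\kappa(a_1),\ldots,\kappa(a_{i-1})$ are defined, then $x_1,\ldots,x_i$ exist and can be computed, and the displayed sample is $Q_{\bar a}$-realizable. So $\beta_i(\bar a)$ is defined in this case. Lemma~\ref{lem_diag} with $\psi=\kappa$ gives a tuple $\bar a$ for which all the computations halt and $L_{\bar a}$ errs in every round of the realizable sample $(x_1,\kappa(a_1))\ldots(x_T,\kappa(a_T))$.
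\end{proof}

For the second family, we would like to use Lemma~\ref{lem_diag} with $\psi=\kappa^K$. This is possible only if $X$ computes $K$. The other oracles are handled by the next lemma. It is a relativized form of Kummer's cardinality theorem~\cite{kummer} for an enumerable set, a case that has a short proof. For $\bar a\in\N^n$, let $\#\bar a=|\{i: a_i\in K\}|$.

\begin{lem}\label{lem_card}
Assume that $X$ does not compute $K$. Let $W(\bar a)\subseteq\N$, for $\bar a\in\N^n$, be sets that are uniformly enumerable with oracle $X$ and satisfy $\#\bar a\in W(\bar a)$ for all $\bar a$. Then $\{0,\ldots,n\}\subseteq W(\bar a)$ for some $\bar a\in K^n$.
\end{lem}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. For $n>0$, the set
\[B=\{a\in\N : \{0,\ldots,n-1\}\subseteq W(\bar b,a)\text{ for some }\bar b\in K^{n-1}\}\]
is enumerable with oracle $X$. If $a\notin K$, the induction hypothesis applies to the sets $W(\cdot,a)$, so $a\in B$. But $B$ cannot be equal to the complement of $K$, as otherwise $X$ would compute $K$. Take $a\in B\cap K$ and a corresponding $\bar b$. Then $W(\bar b,a)$ contains $0,\ldots,n-1$, and it also contains $\#(\bar b,a)=n$.
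\end{proof}

\begin{prop}\label{prop_R}
For every $T\ge1$, there is a family of width $T+1$ that fools every $X\not\gg K$ for $T$ rounds.
\end{prop}
\begin{proof}
For $\lambda,\tau\in\{0,1\}^T$ with $\tau\ne\lambda$, let $\pi_\lambda(\tau)$ be obtained by keeping $\tau$ up to and including the first position where it differs from $\lambda$, and replacing all later bits by zeros. Let $\pi_\lambda(\lambda)=\lambda$. The map $\pi_\lambda$ takes only $T+1$ values, and it has the following property:
\begin{equation}\label{eq_prefix}
\text{if $\tau$ and $\lambda$ share their first $i-1$ bits, then $\tau$ and $\pi_\lambda(\tau)$ share their first $i$ bits.}
\end{equation}

Let $\Lambda=(\lambda_0,\lambda_1,\ldots)$ be a sequence of strings from $\{0,1\}^T$. Define $R[\Lambda]$ as the set of all sequences $(\tau_0,\tau_1,\ldots)$ of strings from $\{0,1\}^T$ such that
\begin{equation}\label{eq_limit}
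\tau_s=\pi_{\lambda_s}(\tau_{s+1})\qquad\text{for all } s\in\N.
\end{equation}
We view such a sequence as the function on $\N\times\{1,\ldots,T\}$ that maps $(s,i)$ to the $i$th bit of $\tau_s$. If $\Lambda$ is computable, then $R[\Lambda]$ is effectively closed, uniformly in a program for $\Lambda$. Two solutions of \eqref{eq_limit} that differ at some stage $s$ differ at all later stages. So $T+2$ distinct solutions would be pairwise different at some stage $s$, which is impossible as $\pi_{\lambda_s}$ takes only $T+1$ values. Hence $|R[\Lambda]|\le T+1$.

\medskip
\noindent\textbf{Claim.} \emph{Let $0\le j\le T$, let $\sigma_1,\ldots,\sigma_j$ be bits, and let $u_1,\ldots,u_j\in\N$. Assume that for every $i\le j$ and every $s\ge u_i$, the string $\lambda_s$ starts with $\sigma_1\ldots\sigma_{i-1}$. Then the sample}
\[((u_1,1),\sigma_1)\ldots((u_j,j),\sigma_j)\]
\emph{is $R[\Lambda]$-realizable.}
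\medskip

Indeed, take any $v\ge u_1,\ldots,u_j$, put $\tau_v=\sigma_1\ldots\sigma_j0^{T-j}$, and define $\tau_{v-1},\ldots,\tau_0$ by \eqref{eq_limit}. For each $i\le j$, property \eqref{eq_prefix} and downward induction on $s$ show that $\tau_s$ starts with $\sigma_1\ldots\sigma_i$ whenever $u_i\le s\le v$. Thus, the sample is compatible with the first $v$ equations in \eqref{eq_limit}. As $v$ can be arbitrarily large, the claim follows by compactness. The case $j=0$ shows that $R[\Lambda]$ is non-empty.

Our family consists of the classes $R[\Lambda]$ for two uniformly computable lists of sequences $\Lambda$, one for each of the cases below. Neither list depends on $X$. Fix $X\not\gg K$ and uniformly $X$-computable learners for the classes of the family.

\medskip
\emph{Case 1: $X$ computes $K$.} Then $\psi=\kappa^K$ is a partial $X$-computable function with no $X$-computable extension. Let $\alpha(a,s)$ be the output of the computation of $\kappa^{K_s}(a)$ if it halts within $s$ steps, and 0 otherwise. The first list has, for every $\bar a\in\N^T$, the sequence
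\[\lambda_s=\alpha(a_1,s)\ldots\alpha(a_T,s).\]
Let $L_{\bar a}$ be the learner for the corresponding class.

If $\psi(a)$ is defined, then with oracle $K$ we can find a stage $\mu(a)$ such that $\alpha(a,s)=\psi(a)$ for all $s\ge\mu(a)$. It suffices to exceed the running time of $\kappa^K(a)$ and to wait until all elements of $K$ queried by this computation are enumerated. Put $u_i=\max\{0,\mu(a_1),\ldots,\mu(a_{i-1})\}$ and
\[S_j=((u_1,1),\psi(a_1))\ldots((u_j,j),\psi(a_j)).\]
By the claim, $S_j$ is realizable whenever $\psi(a_1),\ldots,\psi(a_j)$ are defined. Therefore, Lemma~\ref{lem_diag} applies to $\beta_i(\bar a)=L_{\bar a}(S_{i-1},(u_i,i))$. It gives a tuple $\bar a$ for which $S_T$ is defined and realizable, and $L_{\bar a}$ errs in all its rounds.

\medskip
\emph{Case 2: $X$ does not compute $K$.} Let $n=2^T-1$. Identify $\{0,1\}^T$ with $\{0,\ldots,n\}$ through binary expansions, with the most significant bit first. The second list has, for every $\bar a\in\N^n$, the sequence
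\[\lambda_s=|\{i : a_i\in K_s\}|.\]
This sequence is non-decreasing and converges to $\#\bar a$. Again, let $L_{\bar a}$ be the corresponding learner.

Fix $\bar a$. For a binary string $\rho$ of length less than $T$, let $u(\rho)$ be the first stage $s$ at which $\lambda_s$ starts with $\rho$, if there is one. For $\sigma\in\{0,1\}^T$, let $S_\sigma$ be the sample of length $T$ whose $i$th pair is
\[\big((u(\sigma_1\ldots\sigma_{i-1}),\,i),\ \sigma_i\big),\]
provided that all these stages exist. Let $W(\bar a)$ be the set of all $\sigma$ such that $S_\sigma$ is defined and $L_{\bar a}$ halts with the correct prediction in at least one round of $S_\sigma$. These sets are uniformly enumerable with oracle $X$.

We show that $W(\bar a)$ is never all of $\{0,\ldots,n\}$. This is clear if some $u(\rho)$ is undefined. Otherwise, observe that the input of $L_{\bar a}$ in round $i$ of $S_\sigma$ depends only on $\sigma_1,\ldots,\sigma_{i-1}$. Choose $\sigma_1,\ldots,\sigma_T$ in turn, each opposite to the prediction in its round, or equal to 0 if this prediction is undefined. The resulting $\sigma$ is not in $W(\bar a)$.

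By Lemma~\ref{lem_card}, there must be a tuple $\bar a$ such that $\sigma=\#\bar a$ is not in $W(\bar a)$. The strings with a given prefix form an interval, and $\lambda_s$ increases to $\sigma$. Hence, for every proper prefix $\rho$ of $\sigma$, the stage $u(\rho)$ exists, and $\lambda_s$ starts with $\rho$ for all $s\ge u(\rho)$. By the claim, $S_\sigma$ is realizable. So $L_{\bar a}$ halts in every round of $S_\sigma$, and since $\sigma\notin W(\bar a)$, it errs in all of them.
\end{proof}

It remains to glue a family $P=(P_e)$ into one class $\Sigma P$. We give each $P_e$ infinitely many \emph{blocks} $b=(e,k)$, where $k\in\N$. Block $b$ consists of the points $(b,x)$ for $x\in\N$ and of one extra point $(b,*)$. For $g\in P_e$, let $g^b$ be the function that equals $g(x)$ at $(b,x)$, equals 1 at $(b,*)$, and vanishes outside block $b$. The class $\Sigma P$ consists of all these functions together with the zero function. For a sample $S$, we write $S^b$ for its copy in block $b$.

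\begin{lem}\label{lem_glue}
Let $P$ be a family of width $w$.
\begin{enumerate}[(a)]
\item The class $\Sigma P$ is effectively closed, and $\eldim(\Sigma P)\le1+\lfloor\log_2w\rfloor$.
\item If $X$ is PA, then $\Sigma P$ has a total $X$-computable learner with at most $w$ mistakes.
\item If $P$ fools $X$ for $T$ rounds, then every $X$-computable learner for $\Sigma P$ errs in all rounds of some realizable sample of length $T$. Moreover, $\mis^X(\Sigma P)\ge T+1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The class is defined by forbidding three kinds of samples: two labels 1 in different blocks; a label 1 in block $b$ together with the label 0 at $(b,*)$; and $((b,*),1)S^b$, where $b=(e,k)$ and $S$ is forbidden for $P_e$.

Consider a learner that predicts 0 until it sees a label 1. After this single mistake, at most $w$ functions remain, and they can be learned with $\lfloor\log_2w\rfloor$ more mistakes. This bounds $\ldim(\Sigma P)$, and Proposition~\ref{prop_dks}(a) applies.

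(b) Predict 0 until a label 1 is seen. From then on, predict $f_S(x)$, using Proposition~\ref{prop_pa}(a). Every mistake after the first one eliminates one of at most $w$ remaining functions, and at least one function survives. In total, there are at most $1+(w-1)$ mistakes.

(c) Let $L$ be an $X$-computable learner for $\Sigma P$. The first statement follows by considering the learners $L_e(S,x)=L(S^b,(b,x))$ with $b=(e,0)$.

For the second one, assume that $L$ has a finite mistake bound. By Proposition~\ref{prop_dks}(d), there is a sample $Z$ with all labels 0 after which $L$ predicts 0 everywhere. Fix $k$ such that $Z$ meets no block of the form $(e,k)$, and put
\[L_e(S,x)=L\big(Z\,((b,*),1)\,S^b,\ (b,x)\big),\qquad b=(e,k).\]
If $S$ is consistent with $g\in P_e$, then $Z\,((b,*),1)\,S^b$ is consistent with $g^b$. So $L_e$ is a learner for $P_e$, uniformly in $e$, and some $L_e$ makes $T$ mistakes on a $P_e$-realizable sample $S$. On $Z\,((b,*),1)\,S^b$, the learner $L$ makes these $T$ mistakes and one more at $(b,*)$.
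\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Merge the following into one family $P$: the family $Q$ from Proposition~\ref{prop_Q}, the family from Proposition~\ref{prop_R} for $T=2^d-2$, and the class of all $2^{d-1}$ functions that vanish outside $\{0,\ldots,d-2\}$. The family $P$ has width $2^d-1$. It fools every non-PA oracle for any number of rounds, and every $X\not\gg K$ for $2^d-2$ rounds. Because of the last class, it fools every oracle for $d-1$ rounds.

Let $H_d=\Sigma P$. Lemma~\ref{lem_glue}(c) gives all three lower bounds, as well as the statement about erring in all rounds. By Lemma~\ref{lem_glue}(a), $H_d$ is effectively closed and $\eldim(H_d)\le d$. The matching total learners come from Lemma~\ref{lem_glue}(b) and Theorem~\ref{thm_upper}(b). Finally, $\eldim(H_d)<d$ is impossible by Theorem~\ref{thm_upper}(b), since $\mis^X(H_d)\ge d$ for all $X$.
\end{proof}

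Together, Theorems~\ref{thm_upper} and~\ref{thm_main} give the following.

\begin{cor}\label{cor_oracles}
Fix $d\ge2$ and an oracle $X$. The supremum of $\mis^X(H)$ over all classes $H$ of effective Littlestone dimension $d$ is finite if and only if $X$ is PA, and equals $d$ if and only if $X$ is PA over $K$. For all PA oracles that are not PA over $K$, it lies between $2^d-1$ and $O(256^d)$. The same holds if only total learners are allowed.
\end{cor}

The restriction $d\ge2$ is necessary by Proposition~\ref{prop_dks}(c). We do not determine the optimal base of the exponent in Corollary~\ref{cor_oracles}.

\section{Randomized learners and decidable classes}\label{sec_variants}

A \emph{randomized} learner for $H$ additionally reads an infinite tape of random bits, the same in all rounds. For every $x$ and every $H$-realizable $S$, it must output a bit on $(S,x)$ with probability 1.

\begin{cor}
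Let $X$ be non-PA and let $L$ be a randomized $X$-computable learner for $H_2$. For all $T$ and $\varepsilon>0$, there is an $H_2$-realizable sample of length $T$ on which $L$ makes at least $(1/2-\varepsilon)T$ mistakes in expectation.
\end{cor}
\begin{proof}
We may assume that $\varepsilon$ is rational. Given $(S,x)$, use $X$ to approximate from below the probabilities that $L$ outputs 0 and 1. Output the first bit whose probability is found to exceed $1/2-\varepsilon$. For realizable $S$, the two probabilities add up to 1, so this defines a deterministic $X$-computable learner for $H_2$. By Theorem~\ref{thm_main}, it errs in all rounds of some realizable sample of length $T$. In each of these rounds, $L$ errs with probability greater than $1/2-\varepsilon$.
\end{proof}

A class of finite Littlestone dimension that is given by an enumerable set of programs always has a partial computable learner with a finite mistake bound~\cite{assos,ks}. For classes given in this way, Kaloci\'nski and Steifer~\cite{universal} proved that partial and total learners are equally powerful if one asks only for finitely many mistakes in each play. For uniform mistake bounds this fails, even in effective dimension 2.

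From now on, let $U=\Sigma Q$, where $Q$ is the family from Proposition~\ref{prop_Q}. By Lemma~\ref{lem_glue}, we have $\eldim(U)\le2$, and $\mis^X(U)=\infty$ for every non-PA $X$.

\begin{prop}
There is a class $V$ of finitely supported functions, whose supports form a decidable collection of finite sets, such that:
\begin{enumerate}[(a)]
\item $\ldim(V)=1$ and $\eldim(V)=2$;
\item $V$ has a partial computable learner with at most one mistake;
\item $V$ has a total $X$-computable learner with a finite mistake bound if and only if $X$ is PA.
\end{enumerate}
\end{prop}
\begin{proof}
Let $V\subseteq U$ consist of the functions $g^b$ such that $b=(\bar a,k)$, all $\kappa(a_i)$ are defined, and $g$ is the unique member of $Q_{\bar a}$. The support of $g$ is finite, and its largest element is the total running time of the computations. Thus, a simulation of known length decides whether a given finite set is the support of a member of $V$.

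Each block contains the support of at most one member of $V$. A learner can predict 0 until it sees a label 1, and then compute this member by running the computations of the block. This proves (b), and shows that $\ldim(V)=1$.

We have $\eldim(V)\le\eldim(U)\le2$, so PA oracles suffice in (c) by Theorem~\ref{thm_upper}(a). Now let $X$ be non-PA, and let $L$ be a total $X$-computable learner. Being total, $L$ is also a learner for $U$. For every $T$, the proofs of Proposition~\ref{prop_Q} and Lemma~\ref{lem_glue}(c) give a $U$-realizable sample on which $L$ makes $T$ mistakes. This sample is consistent with $g^b$, where $b=(\bar a,0)$, $g\in Q_{\bar a}$, and all $\kappa(a_i)$ are defined. Hence it is $V$-realizable, and (c) follows. By (c) and Proposition~\ref{prop_dks}(c), we have $\eldim(V)>1$.
\end{proof}

\section{Other effective dimensions}\label{sec_other}

We now ask whether another combinatorial parameter, made effective in the same way, could do better. A \emph{pattern} is a non-empty set $F\subseteq\{0,1\}^n$ with $n\ge1$, viewed as a class on $n$ points. A \emph{property} is any set $\PP$ of patterns. For a tuple $\bar x=(x_1,\ldots,x_n)$ of distinct points, let $H|_{\bar x}=\{(f(x_1),\ldots,f(x_n)) : f\in H\}$. We say that $H$ \emph{has $\PP$ effectively} if some algorithm, given $\bar x$, outputs a pattern $F(\bar x)\in\PP$ with $H|_{\bar x}\subseteq F(\bar x)$.

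For example, if $\PP$ consists of the patterns of Littlestone dimension at most $d$, this is equivalent to $\eldim(H)\le d$. In one direction, run the witnessing algorithm on all trees with points from $\bar x$, and keep the vectors that are consistent with none of its outputs. In the other direction, list the points of a given tree as $\bar x$, and find a leaf that is not realized by $F(\bar x)$. Bounds on the effective VC dimension~\cite{witness} and on the effective threshold dimension~\cite{dks} can be expressed in the same way.

A pattern $F\subseteq\{0,1\}^n$ is a \emph{minor} of a class or pattern $G$ if it is contained in the image of a map $G\to\{0,1\}^n$ each of whose coordinates is constant, or has the form $g\mapsto g(x)$ or $g\mapsto1-g(x)$. A property is \emph{minor-closed} if it contains all minors of its members. Upper bounds on the VC and Littlestone dimensions are minor-closed.

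Let $\Delta_k$ be the pattern on $2k$ points $p_1,q_1,\ldots,p_k,q_k$ whose functions, identified with their supports, are
\[\varnothing,\qquad \{p_i\},\qquad\{p_i,q_i\}\qquad(i=1,\ldots,k).\]
The next theorem shows that, once the Littlestone dimension is bounded, these patterns are the only obstacle to computable learning.

\begin{thm}\label{thm_properties}
Let $\PP$ be a minor-closed property.
\begin{enumerate}[(a)]
\item If the Littlestone dimension is unbounded on $\PP$, then some class that has $\PP$ effectively admits no learner with a finite mistake bound.
\item If it is bounded and $\Delta_k\in\PP$ for all $k$, then an oracle $X$ satisfies $\mis^X(H)<\infty$ for all classes $H$ that have $\PP$ effectively if and only if $X$ is PA.
\item If it is bounded and $\Delta_k\notin\PP$ for some $k$, then there is $m$ such that every class that has $\PP$ effectively admits a total computable learner with at most $m$ mistakes.
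\end{enumerate}
\end{thm}
\begin{proof}
(a) By a theorem of Shelah (see~\cite{hodges}), for every $t$, every class of sufficiently large Littlestone dimension has points $x_1,\ldots,x_t$ and functions $f_1,\ldots,f_t$ such that $f_i(x_j)=1$ exactly when $j\ge i$. Let $H$ consist of the indicators of the sets $\{i,i+1,\ldots\}$ for $i\in\N$. As $\PP$ is minor-closed, it contains every $H|_{\bar x}$. These patterns are computable from $\bar x$, so $H$ has $\PP$ effectively. But $\ldim(H)=\infty$.

\medskip
(b) Every class that has $\PP$ effectively has finite effective Littlestone dimension, so PA oracles suffice by Theorem~\ref{thm_upper}(a). For the converse, it is enough to show that $U$ has $\PP$ effectively. We use the following description of $U$.

\begin{lem}\label{lem_types}
Given points $x_1,\ldots,x_n$ of the domain of $U$, one can compute types $t_1,\ldots,t_n\in\{o,p_1,q_1,\ldots,p_n,q_n\}$ with the following property. For every $f\in U$, there is $A\in\Delta_n$ such that, for all $j$, we have $f(x_j)=1$ if and only if $t_j\in A$.
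\end{lem}
\begin{proof}
Number the blocks that contain the given points, and let $b=(\bar a,k)$ be the $i$th of them. Give $(b,*)$ the type $p_i$. Take $N$ such that $s\le N$ for all given points $(b,s)$, and simulate steps $0,\ldots,N$ of the process defining $Q_{\bar a}$. If step $s$ belongs to the computation that is still running at the end, give $(b,s)$ the type $q_i$. Otherwise, all members of $Q_{\bar a}$ have the same value at $s$, and we know this value. Give $(b,s)$ the type $p_i$ if it is 1, and the type $o$ if it is 0.

Every $g^b\in U$ is constant on the points of type $q_i$, so one of $A=\{p_i\}$ and $A=\{p_i,q_i\}$ works for it. For the zero function and for the functions supported in blocks without given points, $A=\varnothing$ works.
\end{proof}

Map every $A\in\Delta_n$ to the vector whose $j$th coordinate is 1 exactly when $t_j\in A$. The image is computable from $\bar x$ and contains $U|_{\bar x}$. It is a minor of $\Delta_n$, so it belongs to $\PP$. This proves (b).

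\medskip
(c) Let $d$ bound the Littlestone dimension on $\PP$. Put $r=\max\{k,2^{d+2}\}$. By Ramsey's theorem, there is $D$ such that every coloring of the pairs from $\{1,\ldots,D\}$ with 16 colors has a monochromatic set of size $r$.

Let $H$ have $\PP$ effectively through $\bar x\mapsto F(\bar x)$. Let $G\supseteq H$ be the class of all functions whose restriction to every $\bar x$ lies in $F(\bar x)$. This class is effectively closed, and all its minors belong to $\PP$. In particular, $\ldim(G)\le d$, and $\Delta_k$ is not a minor of $G$.

We build a tree of $G$-realizable samples, with the empty sample at the root. A node $S$ is a leaf if $\ldim(G_S)\le1$. Otherwise, we fix a Littlestone tree of depth 2 that is shattered by $G_S$. The children of $S$ are the realizable samples obtained by appending the three points of this tree with some labels. There are at most 8 of them.

We claim that there is no node at depth $D$. Suppose there is one. Let $S_1,\ldots,S_D$ be its proper ancestors, starting from the root, and let $f\in G$ be consistent with it. Negating the values of all functions at some points changes neither the minors nor the Littlestone dimensions. So, while proving the claim, we may assume that $f$ is the zero function. Let $p_i$ be the point at the root of the Littlestone tree fixed for $S_i$, and let $q_i$ be the point at its 1-child. There are $g_i,h_i\in G_{S_i}$ with
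\[(g_i(p_i),g_i(q_i))=(1,0),\qquad(h_i(p_i),h_i(q_i))=(1,1).\]
For $j<i$, the points $p_j,q_j$ occur in $S_i$, so $g_i$ and $h_i$ vanish there, as $f$ does. Color each pair $i<j$ by $(g_i(p_j),g_i(q_j),h_i(p_j),h_i(q_j))$, and take a monochromatic set $J$ of size $r$.

If the color of $J$ is $(0,0,0,0)$, then $f$ and the functions $g_i,h_i$ for $k$ indices $i\in J$ form $\Delta_k$ on the corresponding points. This is impossible. Otherwise, there are functions $v_i\in\{g_i,h_i\}$ and points $z_j\in\{p_j,q_j\}$ such that, for $i,j\in J$, we have $v_i(z_j)=1$ if $i<j$, and $v_i(z_j)=0$ if $i>j$. Take the functions at odd positions of $J$ and the points at even positions. We obtain at least $2^{d+1}$ distinct thresholds, and binary search among them gives a shattered tree of depth $d+1$. This is impossible too, and the claim is proved.

Thus, $G$ is a union of at most $8^D$ classes $G_S$, each effectively closed and of Littlestone dimension at most 1. By Proposition~\ref{prop_dks}(a,c), each of them has a total computable learner with at most one mistake. Fix a list of programs for these learners. Our learner follows the first one on the list that has made at most one mistake on the current sample, and predicts 0 if there is none. On $G$-realizable samples there always is one, and each learner on the list is responsible for at most two of our mistakes. So $m=2\cdot8^D$ works.
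\end{proof}

Our last result needs no closure assumptions. It is in the spirit of the impossibility theorem of Ben-David et al.~\cite{undecidable} for dimensions of finite character, which concerns a different learning problem.

\begin{cor}
There is no sequence of properties $\PP_0,\PP_1,\ldots$ such that a class admits a computable learner with a finite mistake bound if and only if it has some $\PP_d$ effectively. This holds both for partial and for total learners.
\end{cor}
\begin{proof}
On the domain $\{o,p_1,q_1,p_2,q_2,\ldots\}\times\N$, let $E$ consist of the indicators of $\varnothing$, $\{p_i\}\times\N$ and $\{p_i,q_i\}\times\N$ for $i\ge1$. This class has a total computable learner with at most two mistakes: predict 1 exactly when a point with the same first coordinate has already received the label 1. So, if the sequence existed, $E$ would have some $\PP_d$ effectively.

Given a tuple $\bar x$ of points of the domain of $U$, compute the types from Lemma~\ref{lem_types}, and put $\bar x'=((t_1,1),\ldots,(t_n,n))$. These points are distinct, and $U|_{\bar x}\subseteq E|_{\bar x'}$. Running the algorithm for $E$ on $\bar x'$ shows that $U$ has $\PP_d$ effectively as well. But $U$ has no computable learner with a finite mistake bound.
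\end{proof}

\end{document}
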